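# A SHORT CONVERGENCE PROOF FOR DISTORTION RISK MEASURE-BASED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy optimization under a distortion risk measure (DRM) can be carried out by three coupled recursions, which update quantiles, quantile gradients, and policy parameters. Jiang, Heidergott, Hu, and Peng (2024) state that these recursions converge to the optimum with probability one when the discretized objective is strictly concave. Their argument combines stability results for three differential equations, two separate boundedness results, and repeated use of the Kushner–Yin theorem. We prove the full theorem from one elementary drift lemma, which gives both boundedness and convergence. No differential equation appears, and the only probabilistic limit theorem needed is supermartingale convergence. The proof also weakens the conditions on the step-sizes and the density.

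## 1 INTRODUCTION

Risk-sensitive reinforcement learning (RL) judges a policy by a risk measure of its cumulative reward. A DRM is a weighted integral of quantiles, so optimizing it by gradient ascent calls for estimates of quantiles and their gradients while the policy changes. The DRM-based Policy Optimization (DPO) algorithm of Jiang et al. (2024) updates all these quantities at once by stochastic approximation (SA). Their main result, Theorem 3, asserts that all three sequences converge with probability one (w.p.1).

The existing analysis passes through ordinary differential equations (ODEs). A direct supermartingale argument on the squared error meets two obstacles. First, the kernel bias and the movement of the policy produce errors that vanish but need not be summable against the step-sizes. Second, the quantile gradient is only continuous in the policy parameter, so a slowly moving parameter need not give a slowly moving target.

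Each obstacle has a short remedy. We use the squared distance from the error to a ball. Outside the ball the restoring drift dominates every vanishing error, and inside it the first-order term is zero, so these errors are never summed. We also replace the continuous target by a nearby polynomial, which does move slowly. Large balls then give boundedness, and small balls give convergence.

Section 2 discusses earlier work, and Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the complete proof. Section 6 examines the density assumption and compares the two arguments, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 ODE-Based Analysis of Risk Optimization

Hu et al. (2022) track a quantile and its gradient with coupled recursions. Jiang et al. (2022) and Jiang et al. (2023) study quantile objectives in RL. They bound the quantile iterates by a case analysis of sample paths and then use two-timescale ODE theory (Borkar 1997). Jiang et al. (2024) state a chain of lemmas for DPO, built on Kushner and Yin (1997), and defer the proofs. Their longer paper (Jiang et al. 2025) is the closest earlier work. It analyzes the single-sample algorithm by the ODE method, assuming global bounds on the density and its second derivative. For related black-box algorithms, Cao et al. (2025, 2026) observe that the estimates and their gradients can share one timescale. Our proof shows the same for DPO.

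### 2.2 Supermartingale Methods

The almost-supermartingale theorem of Robbins and Siegmund (1971) is a standard alternative to ODEs, and Sharia (2011) applies it to projected recursions. Vidyasagar (2026) applies it on two timescales. He requires a Lipschitz equilibrium map, exponential stability, and biases that are summable against the step-sizes, none of which is assumed here.

Lyapunov functions that vanish on a ball are also known. Bottou (1998) uses one to confine stochastic gradient iterates, and Liu et al. (2025) obtain convergence to a bounded set under non-summable errors. Our Lemma 3 is a variant of these ideas, and our kernel estimates follow Parzen (1962). The contribution here is to reduce the whole DPO theorem to that lemma.

## 3 PROBLEM FORMULATION & PRELIMINARIES

Let $\Theta\subset\mathbb R^d$ be compact and convex. Under the policy $\pi(\cdot|\cdot;\theta)$, a trajectory $\tau=(s_0,a_0,\dots,s_T)$ has density and score

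$$\Pi(\tau;\theta)=p(s_0)\prod_{t=0}^{T-1}\pi(a_t|s_t;\theta)\,p(s_{t+1}|s_t,a_t),\qquad S(\tau;\theta)=\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t|s_t;\theta).$$

Its cumulative reward $R(\tau)$ has distribution function $F(\cdot;\theta)$ and a continuous density $f(\cdot;\theta)$. Continuity is implicit in Jiang et al. (2024), who differentiate $f$ and apply the implicit function theorem to $F$. It is explicit in Jiang et al. (2025).

For a distortion function $w$ and $i=1,\dots,N$, put

$$\alpha_i=\frac{2i-1}{2N},\qquad Q_i(\theta)=F^{-1}(\alpha_i;\theta),\qquad c_i=w\Big(1-\frac{i-1}{N}\Big)-w\Big(1-\frac iN\Big).$$

The discretized DRM problem is

$$\max_{\theta\in\Theta}\hat J(\theta),\qquad \hat J(\theta)=\sum_{i=1}^N c_iQ_i(\theta).\tag{1}$$

We write $d_i=\nabla Q_i$ for the quantile gradients. Derivatives at boundary points are taken within $\Theta$. If $\Theta$ has no interior, this does not determine a gradient, and Assumptions 1 and 3 below are read on a convex neighborhood of $\Theta$.

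## 4 DRM-BASED POLICY OPTIMIZATION

Let $K$ be an integrable kernel with $\int K=1$ and $\int K^2<\infty$. The further moment conditions of Jiang et al. (2024) are not needed. Given the past, iteration $k$ draws $B_k$ independent trajectories $\tau_{k,n}$ from $\Pi(\cdot;\theta_k)$, with rewards $R_{k,n}$, and forms

$$\hat F_{k,i}=\frac1{B_k}\sum_{n=1}^{B_k}\mathbf 1\{R_{k,n}\le q_{k,i}\},\qquad \hat f_{k,i}=\frac1{B_kh_k}\sum_{n=1}^{B_k}K\Big(\frac{R_{k,n}-q_{k,i}}{h_k}\Big),$$

$$\hat g_{k,i}=-\frac1{B_k}\sum_{n=1}^{B_k}\mathbf 1\{R_{k,n}\le q_{k,i}\}\,S(\tau_{k,n};\theta_k).$$

With $\varphi_\Theta$ denoting Euclidean projection onto $\Theta$, the updates are

$$D_{k+1,i}=D_{k,i}+\gamma_k^D(\hat g_{k,i}-\hat f_{k,i}D_{k,i}),\tag{2}$$

$$q_{k+1,i}=q_{k,i}+\gamma_k^q(\alpha_i-\hat F_{k,i}),\tag{3}$$

$$\theta_{k+1}=\varphi_\Theta\Big(\theta_k+\gamma_k^\theta\sum_{i=1}^N c_iD_{k,i}\Big).\tag{4}$$

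These are recursions (16), (17), and (12) of Jiang et al. (2024). The step-sizes, batch sizes, and bandwidths are positive and deterministic. We treat the initial values as deterministic, conditioning on them if necessary.

## 5 CONVERGENCE ANALYSIS

Let $\mathscr F_k$ be generated by the iterates with index at most $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathscr F_k]$. By (4), $\theta_{k+1}$ is $\mathscr F_k$-measurable. The symbols $o(\cdot)$ and $O(\cdot)$, and the phrase "for large $k$", refer to a fixed sample path.

### 5.1 Assumptions and Their Consequences

The hypotheses of the original theorem are as follows.

**Assumption 1** Each $Q_i$ belongs to $C^1(\Theta)$.

**Assumption 2** Each of the three step-size sequences has infinite sum and finite sum of squares. Moreover, $\gamma_k^\theta=o(\gamma_k^q)$, $\gamma_k^q=o(\gamma_k^D)$, and $h_k^2+(B_kh_k)^{-1}\to0$.

**Assumption 3** There is a constant $C_\pi$ with $\|\nabla_\theta\log\pi(a|s;\theta)\|<C_\pi$ for all $s,a,\theta$.

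**Assumption 4** There are constants $\varepsilon_f,C_f>0$ such that, w.p.1 and for each $i$, (a) $\inf_k f(q_{k,i};\theta_k)>\varepsilon_f$ and $\sup_k f(q_{k,i};\theta_k)<C_f$; (b) $\sup_k|f'(q_{k,i};\theta_k)|<\infty$.

We need only the following weaker forms of Assumptions 2 and 4.

**Assumption 2′** Each of the three step-size sequences has infinite sum and finite sum of squares. Moreover, $\gamma_k^\theta=o(\min\{\gamma_k^q,\gamma_k^D\})$, $h_k\to0$, and $\sum_k(\gamma_k^D)^2/(B_kh_k)<\infty$.

**Assumption 4′** The density $f$ is bounded on $\mathbb R\times\Theta$, and $\liminf_k f(q_{k,i};\theta_k)>0$ w.p.1 for each $i$.

Assumption 2 clearly implies Assumption 2′, and Lemma 2 treats Assumption 4. Set

$$L=TC_\pi,\qquad \Lambda=e^{L\operatorname{diam}\Theta},\qquad g(r;\theta)=-\mathbb E_{\tau\sim\Pi(\cdot;\theta)}\big[\mathbf 1\{R(\tau)\le r\}S(\tau;\theta)\big].$$

Then $\|S\|\le L$, $\|\hat g_{k,i}\|\le L$, $\mathbb E_k\hat g_{k,i}=g(q_{k,i};\theta_k)$, and $\mathbb E_k\hat F_{k,i}=F(q_{k,i};\theta_k)$.

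**Lemma 1** Under Assumptions 1 and 3, $f$ is jointly continuous, and for all $r\in\mathbb R$ and $\theta,\theta'\in\Theta$,

$$f(r;\theta)\le\Lambda f(r;\theta'),\tag{5}$$

$$\|g(r;\theta)-f(Q_i(\theta);\theta)\,d_i(\theta)\|\le L\,|F(r;\theta)-\alpha_i|.\tag{6}$$

*Proof.* Since $\|S\|\le L$ and $\Theta$ is convex, $\Pi(\tau;\theta)\le e^{L\|\theta-\theta'\|}\Pi(\tau;\theta')$. Integrate over $\{r<R\le r+h\}$, divide by $h$, and let $h\downarrow0$ to get $f(r;\theta)\le e^{L\|\theta-\theta'\|}f(r;\theta')$. This gives (5). Used in both directions, together with continuity in $r$, it gives joint continuity.

The bound $\|\nabla_\theta\Pi(\tau;\theta)\|\le L\Lambda\Pi(\tau;\theta_0)$ allows differentiation under the integral, so $g=-\nabla_\theta F$. Since $\partial_rF=f$ is jointly continuous, the chain rule applies to $F(Q_i(\theta);\theta)=\alpha_i$. It yields the familiar identity $g(Q_i(\theta);\theta)=f(Q_i(\theta);\theta)d_i(\theta)$. Finally, $g(r;\theta)-g(Q_i(\theta);\theta)$ is, up to sign, the integral of $S$ over an event of probability $|F(r;\theta)-\alpha_i|$. This proves (6). ∎

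The next lemma is needed only because Assumption 4 bounds the density at the iterates alone.

**Lemma 2** Assumptions 1, 2′, 3, and 4(a) imply Assumption 4′, even if $\varepsilon_f$ depends on the sample path.

*Proof.* We must show that $f$ is bounded. Fix $i$ and drop it from the notation. Take $(r,\theta)$ with $f(r;\theta)>0$. By (5) and continuity, $0<F(r;\theta')<1$ for every $\theta'$. Define

$$y_0=q_0,\qquad y_{k+1}=y_k+\gamma_k^q(\alpha-\mathbf 1\{r\le y_k\}).$$

This deterministic sequence moves up when it is below $r$ and down otherwise. Its step lengths vanish and have infinite sum, so $y_k\to r$.

Suppose $q_k=y_k$. If $y_k\ge r$, then $q_{k+1}=y_{k+1}$ whenever all $B_k$ rewards are at most $r$. If $y_k<r$, the same holds whenever they all exceed $r$. Both events have positive conditional probability, so $P(q_k=y_k)>0$ for all $k$ by induction. Assumption 4(a) and (5) therefore give $f(y_k;\theta)\le\Lambda C_f$. Letting $k\to\infty$ gives $f(r;\theta)\le\Lambda C_f$. ∎

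### 5.2 Drift and Tracking

**Theorem 1** (Robbins and Siegmund 1971) Let $V_k,\beta_k,\xi_k,\zeta_k$ be nonnegative, integrable, and $\mathscr F_k$-measurable, with

$$\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+\xi_k-\zeta_k.$$

Then, w.p.1 on the event $\{\sum_k(\beta_k+\xi_k)<\infty\}$, $V_k$ has a finite limit and $\sum_k\zeta_k<\infty$.

This follows from supermartingale convergence. With $A_k=\prod_{j<k}(1+\beta_j)$, the process $V_k/A_k+\sum_{j<k}(\zeta_j-\xi_j)/A_{j+1}$ is a supermartingale. It is bounded below once stopped at the first $k$ for which $\sum_{j\le k}\xi_j$ exceeds a given level.

Let $\gamma_k>0$ be deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Let $x_k,Y_k$ be square-integrable random vectors, with $x_k$ being $\mathscr F_k$-measurable. We call $(x_k,Y_k,\gamma_k)$ *admissible* if, w.p.1,

$$\|x_{k+1}\|\le\|x_k+\gamma_kY_k\|\quad\text{and}\quad\sum_k\sigma_k<\infty,\qquad\text{where }\ \sigma_k=\frac{\gamma_k^2\,\mathbb E_k\|Y_k\|^2}{1+\|x_k\|^2}.$$

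**Lemma 3** (Drift) Let $(x_k,Y_k,\gamma_k)$ be admissible. On almost every path, the following holds for all $\rho,\delta>0$. If

$$\langle x_k,\mathbb E_kY_k\rangle\le-\delta\quad\text{for all large }k\text{ with }\|x_k\|>\rho,\tag{7}$$

then $\limsup_k\|x_k\|\le\rho$.

*Proof.* Condition (7) persists when $\rho$ increases, so it suffices to treat each fixed rational $\rho$. Put $v_k=(\|x_k\|-\rho)^+$ and $t_k=v_k/(\rho+v_k)$. Then $\|t_kx_k\|=v_k$ and $\|(1-t_k)x_k\|\le\rho$, so the triangle inequality gives

$$v_{k+1}\le\|t_kx_k+\gamma_kY_k\|.$$

Square this and use $\|x_k\|^2\le2\rho^2+2v_k^2$. With $m_k=2\gamma_kt_k\langle x_k,\mathbb E_kY_k\rangle$, we obtain

$$\mathbb E_kv_{k+1}^2\le(1+2\sigma_k)v_k^2+\big[(1+2\rho^2)\sigma_k+m_k^+\big]-m_k^-.$$

On a path where (7) holds for some $\delta$, we have $m_k\le-2\delta\gamma_kt_k$ for all large $k$, since both sides vanish when $\|x_k\|\le\rho$. In particular, $\sum_km_k^+<\infty$. By Theorem 1, on almost every such path $v_k$ converges and $\sum_k\gamma_kt_k<\infty$. Thus $t_k$ converges, and its limit is zero because $\sum_k\gamma_k=\infty$. Hence $v_k\to0$. ∎

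**Lemma 4** (Tracking) Let $(z_k,Z_k,\gamma_k)$ be admissible with $z_{k+1}=z_k+\gamma_kZ_k$, and let $\psi$ be a continuous map on $\Theta$. Suppose that, w.p.1, $\{z_k\}$ is bounded, $\|\theta_{k+1}-\theta_k\|=o(\gamma_k)$, and

$$\mathbb E_kZ_k=\lambda_k\big(\psi(\theta_k)-z_k\big)+o(1)$$

for scalars $\lambda_k$ with $\liminf_k\lambda_k>0$. Then $z_k-\psi(\theta_k)\to0$ w.p.1.

*Proof.* Fix $\varepsilon>0$. By the Weierstrass theorem, there is a polynomial map $\psi_\varepsilon$ with $\|\psi_\varepsilon-\psi\|\le\varepsilon$ on $\Theta$. The error $x_k=z_k-\psi_\varepsilon(\theta_k)$ satisfies $x_{k+1}=x_k+\gamma_kY_k$, where

$$Y_k=Z_k-\frac{\psi_\varepsilon(\theta_{k+1})-\psi_\varepsilon(\theta_k)}{\gamma_k}.$$

The quotient is $\mathscr F_k$-measurable, and it tends to zero because $\psi_\varepsilon$ is Lipschitz on $\Theta$. Boundedness of $\{z_k\}$ gives $\sum_k\gamma_k^2\mathbb E_k\|Z_k\|^2<\infty$, so $(x_k,Y_k,\gamma_k)$ is admissible. For large $k$ with $\|x_k\|>2\varepsilon$,

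$$\langle x_k,\mathbb E_kY_k\rangle\le-\lambda_k\|x_k\|(\|x_k\|-\varepsilon)+o(1)\le-2\varepsilon^2\lambda_k+o(1).$$

Lemma 3 with $\rho=2\varepsilon$ gives $\limsup_k\|z_k-\psi(\theta_k)\|\le3\varepsilon$ w.p.1. Let $\varepsilon\downarrow0$ along a sequence. ∎

### 5.3 Main Result

**Theorem 2** Suppose that Assumptions 1–4 hold, or more generally Assumptions 1, 2′, 3, and 4′. If $\hat J$ is strictly concave on $\Theta$ and $\theta^*$ is the unique solution of (1), then the iterates of (2)–(4) satisfy, w.p.1,

$$\theta_k\to\theta^*,\qquad q_{k,i}\to Q_i(\theta^*),\qquad D_{k,i}\to d_i(\theta^*),\qquad i=1,\dots,N.$$

*Proof.* By Lemma 2 we may work under the weaker assumptions. Let $M=\sup f$. In Steps 1–4 we fix $i$ and drop it from the notation. All pathwise statements hold w.p.1.

*Step 1: $\{q_k\}$ is bounded.* The triple $(q_k,\alpha-\hat F_k,\gamma_k^q)$ is admissible because $|\alpha-\hat F_k|\le1$. Put $b=\frac12\min\{\alpha,1-\alpha\}$. By (5), there is $\rho>0$ with $\int_{|r|>\rho}f(r;\theta)\,dr\le b$ for every $\theta$. Hence

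$$q_k\big(\alpha-F(q_k;\theta_k)\big)\le-\rho b\quad\text{whenever }|q_k|>\rho,$$

and Lemma 3 applies.

*Step 2: $\{D_k\}$ is bounded.* A change of variables and independence within the batch give

$$\bar f_k:=\mathbb E_k\hat f_k=\int K(u)f(q_k+h_ku;\theta_k)\,du,\qquad \mathbb E_k\hat f_k^2\le M^2\|K\|_1^2+\frac{M\|K\|_2^2}{B_kh_k}.$$

For $Z_k=\hat g_k-\hat f_kD_k$ we have $\mathbb E_k\|Z_k\|^2\le2L^2+2\|D_k\|^2\,\mathbb E_k\hat f_k^2$. Thus $D_k$ and $Z_k$ are square-integrable by induction, and $(D_k,Z_k,\gamma_k^D)$ is admissible by Assumption 2′.

By Step 1 and uniform continuity of $f$ on compact sets, $f(q_k+h_ku;\theta_k)-f(q_k;\theta_k)\to0$ for each $u$. Dominated convergence, with bound $M|K|$, yields

$$\bar f_k=f(q_k;\theta_k)+o(1).\tag{8}$$

By Assumption 4′, there is a path-dependent $\mu>0$ with $\bar f_k\ge\mu$ for large $k$. For such $k$,

$$\langle D_k,\mathbb E_kZ_k\rangle\le\|D_k\|(L-\mu\|D_k\|)\le-\rho\quad\text{whenever }\|D_k\|>\rho:=(L+1)/\mu.$$

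Lemma 3 shows that $\{D_k\}$ is bounded. This holds for every $i$, and projection is nonexpansive, so

$$\|\theta_{k+1}-\theta_k\|=O(\gamma_k^\theta)=o(\min\{\gamma_k^q,\gamma_k^D\}).\tag{9}$$

*Step 3: $q_k-Q(\theta_k)\to0$.* The mean update direction in (3) is

$$\alpha-F(q_k;\theta_k)=\lambda_k\big(Q(\theta_k)-q_k\big),\qquad\lambda_k=\int_0^1f\big(q_k+u(Q(\theta_k)-q_k);\theta_k\big)\,du.$$

Suppose $\lambda_k\to0$ along a subsequence. By Step 1 we may assume that $(q_k,\theta_k)\to(q,\theta)$ along it. The limiting integrand is continuous and nonnegative with integral zero, so $f(q;\theta)=0$. This contradicts Assumption 4′. Hence $\liminf_k\lambda_k>0$, and by (9), Lemma 4 applies with $\psi=Q$.

*Step 4: $D_k-d(\theta_k)\to0$.* Step 3 gives $|F(q_k;\theta_k)-\alpha|\le M|q_k-Q(\theta_k)|\to0$. Together with (8) and uniform continuity on compact sets, it also gives $f(Q(\theta_k);\theta_k)=\bar f_k+o(1)$. Since $d$ is bounded on $\Theta$, (6) now yields

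$$\mathbb E_kZ_k=g(q_k;\theta_k)-\bar f_kD_k=\bar f_k\big(d(\theta_k)-D_k\big)+o(1).$$

By Step 2 and (9), Lemma 4 applies with $\psi=d$ and $\lambda_k=\bar f_k$.

*Step 5: $\theta_k\to\theta^*$.* Put $x_k=\theta_k-\theta^*$ and $Y_k=\sum_ic_iD_{k,i}$. The vector $Y_k$ is $\mathscr F_k$-measurable, and $Y_k=\nabla\hat J(\theta_k)+o(1)$ by Step 4. Since $\{Y_k\}$ is bounded and projection is nonexpansive, $(x_k,Y_k,\gamma_k^\theta)$ is admissible. Concavity gives

$$\langle x_k,Y_k\rangle\le\hat J(\theta_k)-\hat J(\theta^*)+o(1).$$

For each $\rho>0$, compactness and uniqueness of $\theta^*$ show that $\hat J-\hat J(\theta^*)$ is bounded above by a negative constant on $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\rho\}$. Lemma 3 therefore applies for every $\rho>0$, and $\theta_k\to\theta^*$. The other two limits follow from Steps 3 and 4 and the continuity of $Q_i$ and $d_i$. ∎

Concavity enters only in Step 5, so the tracking conclusions of Steps 3 and 4 hold without it. We make no claim about convergence of $\theta_k$ for nonconcave objectives, which lies outside Theorem 3 of Jiang et al. (2024).

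## 6 DISCUSSION

### 6.1 The Density Assumption

The lower bound on the density has to be allowed to depend on the path. If $\varepsilon_f$ is deterministic, the argument of Lemma 2 also gives $f(r;\theta)\ge\varepsilon_f/\Lambda$ wherever $f(r;\theta)>0$. By the intermediate value theorem, no continuous probability density on $\mathbb R$ has this property. Assumption 4(a), read literally, is therefore too strong to be met. Our proof makes no use of this inconsistency, and Theorem 2 covers the path-dependent reading.

Assumption 4′ is easy to meet. Step 1 does not use it, so under the other assumptions it holds for every bounded, continuous, strictly positive density.

For an example, take $T=N=1$, $\Theta=[-\frac12,\frac12]$, one state, and actions $0$ and $1$. Choose action $1$ with probability $\frac34-\theta^2$, and let the reward depend on the action and on independent noise recorded in the terminal state. Give action $a$ a bounded, smooth, positive reward density whose distribution function equals $\frac12+\frac{r-a}{4}$ for $r\in[0,1]$. The score is bounded, and the median is $\hat J(\theta)=\frac34-\theta^2$. Theorem 2 then applies to every schedule satisfying Assumption 2′.

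### 6.2 Comparison with the ODE Argument

The table lists the ingredients of the argument of Jiang et al. (2024), in their numbering, and what replaces each one. The comparison rests on that paper and on the main text of Jiang et al. (2025). We have not examined the appendix of the latter.

| ODE argument | Present proof |
|---|---|
| Global stability of three ODEs, one of them projected (Lemmas 1–3) | Not needed |
| Kushner–Yin theorem, applied on each timescale (Theorem 1) | Lemmas 3 and 4, proved from supermartingale convergence |
| Separate boundedness result for the quantiles (Lemma 4) | One drift inequality in Step 1 |
| Separate boundedness result for the gradients (Theorem 2) | One drift inequality in Step 2 |

Jiang et al. (2024) identify boundedness as the main difficulty. Here it comes from the same lemma as convergence. The machinery behind the Kushner–Yin theorem also drops out: there is no interpolation of paths, no compactness argument in a function space, and no well-posedness question for a projected ODE.

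## 7 CONCLUSION

Strong convergence of DPO follows from one estimate for the squared distance to a ball, together with polynomial approximation of the moving targets. The proof uses no derivative of the density and no ordering between $\gamma_k^q$ and $\gamma_k^D$. It covers both the growing batches of Jiang et al. (2024) and the single-sample schedules of Jiang et al. (2025). It does not give convergence rates, which the latter paper obtains under stronger conditions.
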